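# Riccati Equations in Parabolic Boundary Control with Bounded Measurable Coefficients: Well-Posedness and the Critical Dimension for Bounded Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite horizon linear-quadratic regulator for uniformly parabolic systems in divergence form, with bounded measurable coefficients and Neumann control on the boundary of a bounded Lipschitz domain of $\mathbb R^n$. The differential Riccati equation has a unique nonnegative variational solution; this holds for every bounded measurable family of coercive forms. The feedback gain is a bounded operator on $L^2$ outside a set of times whose Hausdorff dimension is at most $1/2$ if $n\le3$, and less than $(n+1)/8$ if $n\ge4$. In particular the gain is bounded at almost every time when $n\le7$. The dimension bounds are optimal for $3\le n\le7$, and for every $n\ge8$ there is a system whose gain is unbounded at every time.

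## Introduction

Fix $T>0$, a triple of Hilbert spaces $V\subset H\subset V'$, and a Hilbert space $\mathcal U$ of controls. Given $s\in[0,T[$ and $v\in H$, we minimize

$$J_s(u)=\int_s^T\{(M(t)y(t)|y(t))+(N(t)u(t)|u(t))\}\,dt+(P_Ty(T)|y(T))\tag{0.1}$$

over $u\in L^2(s,T;\mathcal U)$, where

$$y'=A(t)y+B(t)u,\qquad y(s)=v.\tag{0.2}$$

The case of main interest is the parabolic system

$$y_t-\operatorname{div}(a(t,x)\nabla y)+y=0\ \text{ in }]s,T[\times\Omega,\qquad (a\nabla y)\cdot\mathbf n=u\ \text{ on }]s,T[\times\partial\Omega,\tag{0.3}$$

for which $H=L^2(\Omega)$, $V=H^1(\Omega)$, and $B^*$ is the trace operator $\gamma$. The optimal cost is a quadratic form $(P(s)v|v)$. Formally, $P$ solves the Riccati equation

$$P'+A^*P+PA+M=PBN^{-1}B^*P,\qquad P(T)=P_T,\tag{0.4}$$

and the optimal control is $\hat u(t)=-N(t)^{-1}B(t)^*P(t)\hat y(t)$. A Riccati theory must say in what sense (0.4) holds, and whether the *gain* $B(t)^*P(t)$ is a bounded operator on the state space.

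For autonomous parabolic problems both questions are treated in [LT] and [BDDM]. The nonautonomous theory is due to Acquistapace, Flandoli and Terreni [AFT] and to Acquistapace and Terreni [AT1], who showed that the solution is classical. Uniqueness under the same hypotheses is studied in [AT2] and [AB]. For (0.3), which is problem (9.3) of [AT1], these papers need a $C^2$ boundary and coefficients that are $C^1$ in $x$ and Hölder continuous in $t$ with exponent greater than $\frac12$. Their basic tool is a pointwise, integrable bound for $\|B(t)^*U(r,t)^*\|$, where $U$ is the evolution operator.

The control problem itself needs none of this regularity. Lions [Li, Chapter III] constructed the optimal pair and the operator $P(t)$ for measurable forms. In that generality, however, it is not apparent that $P(t)$ maps a given element of $V$ into $V$, so that even the term $A^*P$ has no evident meaning. The variational theories known to us interpret the equation along trajectories, or take Hilbert–Schmidt data; see [Li], [Te], [Ta], [EEM]. The pointwise bound used in [AT1] is not available, since solutions of systems with measurable coefficients can blow up [Mo], [AEK]. We know of no earlier result on the boundedness of the gain for such systems.

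We answer both questions with no regularity assumption on the coefficients. The results are the following.

(i) For any bounded measurable family of coercive forms, any bounded measurable $B(t):\mathcal U\to V'$, and bounded nonnegative weights with $N$ coercive, $P$ multiplies the energy space into $L^p_{\rm loc}([0,T[;V)$ for some $p>2$. Equation (0.4) then holds when tested on arbitrary elements of $V$. The operator $P$ is its only nonnegative, strongly continuous solution with this multiplier property (Theorem 3.2).

(ii) For (0.3) on a bounded Lipschitz domain, the times at which the gain is not bounded form a set of Hausdorff dimension at most $\frac12$ if $n\le3$, and less than $\frac{n+1}8$ if $n\ge4$. If $n\le7$, the norm of the gain belongs to $L^q_{\rm loc}([0,T[)$ for some $q>4$ (Theorem 5.2).

(iii) On domains with a flat piece of boundary, the bounds on the dimension cannot be improved for $3\le n\le7$, and the exponent $4$ cannot be improved for $2\le n\le7$. For $n\ge8$ there is a single complex equation whose gain is unbounded at every time, and whose optimal controls are not generated by any bounded feedback (Theorem 6.1).

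Here is the heuristic behind the number $8$. Rough coefficients can focus an adjoint state from size $R$ to size $\ell$ at the boundary with almost no loss of $L^2$ norm. This produces a gain of order $R^2\ell^{-1/2}$ during a time $\ell^2$, hence a large gain during a time of order $R^8$. The lateral boundary has room for $R^{-(n+1)}$ such events, and they can cover the time axis when $n+1>8$.

We do not treat Dirichlet control, which is covered in [AT1] for regular coefficients. We also do not determine whether the bound $\frac12$ is optimal for $n=1,2$.

Section 1 lists the assumptions and Section 2 collects the properties of the optimal pair. Section 3 proves (i), Sections 4 and 5 prove (ii), and Section 6 proves (iii). The self-similar solution needed there is built in Appendix A, by the method of Auscher, Egert and Kosmala [AEK].

All Hilbert spaces are complex and separable. We write $(\cdot|\cdot)$ for the inner products of $H$ and $\mathcal U$, and $\langle\cdot,\cdot\rangle$ for the pairing of $V'$ with $V$. A norm without subscript is that of $H$ or $\mathcal U$, or an operator norm between these spaces. The cone of bounded nonnegative self-adjoint operators on $H$ is $\Sigma^+(H)$. The energy space is
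$$W(s,t)=L^2(s,t;V)\cap H^1(s,t;V')\subset C([s,t];H).$$

## 1. Assumptions

Fix constants $0<\nu\le1\le\Lambda$.

**Hypothesis 1.1.** The embedding $V\subset H$ is continuous and dense. The family $A(t)\in\mathcal L(V,V')$ is strongly measurable, and
$$\|A(t)v\|_{V'}\le\Lambda\|v\|_V,\qquad-\operatorname{Re}\langle A(t)v,v\rangle\ge\nu\|v\|_V^2 .$$

**Hypothesis 1.2.** The families $B(t)\in\mathcal L(\mathcal U,V')$, $M(t)\in\Sigma^+(H)$ and $N(t)\in\Sigma^+(\mathcal U)$ are strongly measurable and uniformly bounded. Moreover $N(t)\ge\nu$ and $P_T\in\Sigma^+(H)$.

From Section 4 on we specialize to (0.3).

**Hypothesis 1.3.** The set $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, and
$$H=L^2(\Omega;\mathbb C^m),\quad V=H^1(\Omega;\mathbb C^m),\quad\mathcal U=L^2(\partial\Omega;\mathbb C^m),\quad B(t)=\gamma^*,$$
$$\langle A(t)v,w\rangle=-\int_\Omega\big(a(t,x)\nabla v\cdot\overline{\nabla w}+v\cdot\bar w\big)\,dx .$$
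The coefficient $a$ is measurable, with values in the linear maps of $\mathbb C^{m\times n}$, and satisfies $|a\xi|\le\Lambda|\xi|$ and $\operatorname{Re}(a\xi\cdot\bar\xi)\ge\nu|\xi|^2$.

Hypothesis 1.3 implies Hypothesis 1.1.

## 2. The State Equation and the Optimal Pair

In Sections 2 and 3 we assume Hypotheses 1.1 and 1.2. We first recall standard facts from [Li, Chapter III].

For $v\in H$ and $f\in L^2(s,t;V')$, the problem $y'=Ay+f$, $y(s)=v$ has a unique solution in $W(s,t)$, and

$$\sup_{[s,t]}\|y\|+\|y\|_{L^2(V)}+\|y'\|_{L^2(V')}\le C\big(\|v\|+\|f\|_{L^2(V')}\big).\tag{2.1}$$

The constant does not depend on $s,t$, and the same holds for the backward adjoint problem. The evolution operator $U(t,s)$ is a strongly continuous family of contractions on $H$, and so is its adjoint. The function $z=U(r,\cdot)^*g$ solves $-z'=A^*z$, $z(r)=g$.

Put $\mathcal K=BN^{-1}B^*$, a bounded family in $\mathcal L(V,V')$. The unique optimal pair is determined by $\hat u=-N^{-1}B^*\hat p$ and

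$$\hat y'=A\hat y-\mathcal K\hat p,\quad\hat y(s)=v;\qquad-\hat p'=A^*\hat p+M\hat y,\quad\hat p(T)=P_T\hat y(T).\tag{2.2}$$

Set $\varphi(t,s)v=\hat y(t)$, $P(s)v=\hat p(s)$ and $P(T)=P_T$. These operators are uniformly bounded on $H$, $P(s)\in\Sigma^+(H)$, and $(P(s)v|v)=\min J_s$. By uniqueness,

$$\varphi(t,s)=\varphi(t,r)\varphi(r,s),\qquad\hat p(t)=P(t)\varphi(t,s)v .\tag{2.3}$$

Consequently, for $s\le t\le T$,

$$P(s)v=\int_s^tU(r,s)^*M(r)\varphi(r,s)v\,dr+U(t,s)^*P(t)\varphi(t,s)v.\tag{2.4}$$

We need a self-improvement of (2.1) of Meyers type. It is known [G], [DER]; we include the proof because the dependence of the constants matters.

**Lemma 2.1.** *There are $p_0\in\,]2,4]$ and $C$, depending only on $\nu$ and $\Lambda$, such that the solution of $y'=Ay+f$, $y(s)=0$ satisfies*
$$\|y\|_{L^{p_0}(s,t;V)}\le C\|f\|_{L^{p_0}(s,t;V')}.$$
*The same holds for the backward adjoint problem with zero final value.*

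*Proof.* Let $\mathcal J:V\to V'$ be the Riesz isomorphism and $\kappa=\Lambda^2/\nu$. Then
$$\|(\kappa\mathcal J+A)v\|_{V'}^2\le(\kappa^2-2\kappa\nu+\Lambda^2)\|v\|_V^2.$$
Thus $D(t)=1+A(t)(\kappa\mathcal J)^{-1}$ has norm at most $\lambda=(1-\nu^2/\Lambda^2)^{1/2}<1$ on $V'$.

Define $\mathcal Rg=\kappa\mathcal Jy$, where $y'+\kappa\mathcal Jy=g$ and $y(s)=0$. Since $\mathcal J$ is positive and self-adjoint in $V'$, Plancherel's theorem gives $\|\mathcal R\|\le1$ on $L^2(V')$. By de Simon's theorem [dS], $\mathcal R$ is bounded on $L^4(V')$. The bound is absolute, because the kernel $\kappa\mathcal Je^{-t\kappa\mathcal J}$ satisfies the Calderón–Zygmund estimates with absolute constants. By interpolation, $\|\mathcal R\|\le2/(1+\lambda)$ on $L^{p_0}(V')$ for $p_0$ close to $2$.

With $g=y'+\kappa\mathcal Jy$, the equation for $y$ reads $g=D\mathcal Rg+f$. Its Neumann series converges both in $L^2(V')$ and in $L^{p_0}(V')$, which gives the estimate. The adjoint case follows by reversing time. ∎

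**Lemma 2.2.** *For $s<T'<T$,*
$$\|P(\cdot)\varphi(\cdot,s)v\|_{L^{p_0}(s,T';V)}\le C_{T'}\|v\|.$$

*Proof.* Take a smooth function $\chi$ with $\chi=1$ on $[0,T']$ and $\chi(T)=0$. Apply Lemma 2.1 to $\chi\hat p$. The forcing term $\chi M\hat y-\chi'\hat p$ is bounded in $H$ by $C_{T'}\|v\|$. ∎

**Proposition 2.3.** *The function $P$ is strongly continuous on $[0,T]$, and $\varphi(t,s)v\to v$ as $s\uparrow t$.*

*Proof.* Right continuity follows from
$$P(t)v-P(s)v=P(t)(v-\hat y(t))+\hat p(t)-\hat p(s).$$

Now fix $t$ and let $s\uparrow t$. On $[s,t]$, the control $\hat u$ is optimal for the problem with final time $t$ and final weight $P(t)$. Expanding that functional about $u=0$ gives $\|\hat u\|_{L^2(s,t;\mathcal U)}\le C\|z\|_{L^2(s,t;V)}$, where
$$-z'=A^*z+MU(\cdot,s)v,\qquad z(t)=P(t)U(t,s)v.$$
By (2.1), $z$ differs from the fixed function $U(t,\cdot)^*P(t)v$ by $o(1)$ in $L^2(s,t;V)$. Hence $\|\hat u\|_{L^2(s,t;\mathcal U)}\to0$, and $\varphi(t,s)v\to v$. Formula (2.4) then gives $P(s)v\to P(t)v$. ∎

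## 3. The Riccati Equation

**Definition 3.1.** A *variational solution* of (0.4) is a strongly continuous function $Q:[0,T]\to\Sigma^+(H)$ with $Q(T)=P_T$ and the following two properties.

(a) There is $p>2$ such that $Q(\cdot)y(\cdot)\in L^p(0,T';V)$ for all $T'<T$ and $y\in W(0,T')$.

(b) For all $v,w\in V$, the function $(Q(\cdot)v|w)$ is locally absolutely continuous on $[0,T[$, and almost everywhere
$$\frac d{dt}(Qv|w)+\langle Av,Qw\rangle+\overline{\langle Aw,Qv\rangle}+(Mv|w)=(N^{-1}B^*Qv\,|\,B^*Qw).$$

Constant functions belong to $W(0,T')$, so by (a) all the terms in (b) are locally integrable.

**Theorem 3.2.** *Under Hypotheses 1.1 and 1.2, $P$ is the unique variational solution of (0.4). For each $(s,v)$, the closed loop equation $y'=Ay-\mathcal KPy$, $y(s)=v$ has exactly one solution belonging to $W(s,T')$ for all $T'<T$. This solution is the optimal state, and $\hat u=-N^{-1}B^*P\hat y$ almost everywhere.*

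The main point is (a). We know that $Py$ takes values in $V$ when $y$ is an optimal state. We shall approximate a general $y$ by optimal states restarted at dyadic times, somewhat as in the proof of the Christ–Kiselev lemma [CK].

**Proposition 3.3.** *If $2<p<p_0$ and $T'<T$, then*
$$\|Py\|_{L^p(0,T';V)}\le C\|y\|_{W(0,T')}.$$

*Proof.* Put $f=y'-Ay$. For $j\ge0$, divide $[0,T'[$ into $2^j$ equal intervals $I=[s,s'[$, and define on each of them
$$Y_j(t)=\varphi(t,s)y(s),\qquad Z_j(t)=P(t)Y_j(t).$$
On $I$ the pair $(Y_j,Z_j)$ solves the differential equations in (2.2). Thus $e_j=y-Y_j$ satisfies
$$e_j'=Ae_j+f+\mathcal KZ_j,\qquad e_j(s)=0,\tag{3.1}$$
and (2.1) gives
$$\sup_I\|e_j\|^2\le C\int_I\big(\|f\|_{V'}^2+\|Z_j\|_V^2\big)\,dt.\tag{3.2}$$

Let $r$ be the midpoint of $I$. On the left half of $I$ we have $Z_{j+1}=Z_j$. On the right half, (2.3) gives
$$Z_{j+1}(t)-Z_j(t)=P(t)\varphi(t,r)e_j(r).$$
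Put $\varepsilon=1/p-1/p_0>0$. By Lemma 2.2 and Hölder's inequality,
$$\|Z_{j+1}-Z_j\|_{L^p(I;V)}\le C2^{-j\varepsilon}\|e_j(r)\|.$$
Sum over $I$, using (3.2) and the inclusion $\ell^2\subset\ell^p$:
$$\|Z_{j+1}-Z_j\|_{L^p(V)}\le C2^{-j\varepsilon}\big(\|f\|_{L^2(V')}+\|Z_j\|_{L^p(V)}\big).$$
The product $\prod_j(1+C2^{-j\varepsilon})$ converges, and $\|Z_0\|_{L^p(V)}\le C\|y(0)\|$. Hence $(Z_j)$ is bounded by $C\|y\|_W$ in $L^p(V)$, and it is a Cauchy sequence there.

Finally, (3.2) gives $\|e_j\|_{L^2(H)}^2\le C2^{-j}\|y\|_W^2$. The limit of $Z_j$ is therefore $Py$. ∎

**Proposition 3.4.** *Let $T'<T$, $y\in W(0,T')$ and $f=y'-Ay$. Then, with $Q=P$,*
$$\Big[(Qy|y)\Big]_s^{T'}=\int_s^{T'}\big\{2\operatorname{Re}\langle f,Qy\rangle+\langle\mathcal KQy,Qy\rangle-(My|y)\big\}\,dt,\qquad0\le s\le T'.\tag{3.3}$$

*Proof.* By subtraction it suffices to take $s=0$. We keep the previous notation. On each interval $I$, equations (2.2) and (3.1) give
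$$\frac d{dt}(Y_j|Z_j)=-\langle\mathcal KZ_j,Z_j\rangle-(MY_j|Y_j),$$
$$\frac d{dt}(e_j|Z_j)=\langle f+\mathcal KZ_j,Z_j\rangle-(e_j|MY_j).$$
Moreover $(Py|y)=(Y_j|Z_j)+2\operatorname{Re}(e_j|Z_j)+(Pe_j|e_j)$. Summing the increments over all $I$, we obtain
$$\Big[(Py|y)\Big]_0^{T'}=\int_0^{T'}\big\{2\operatorname{Re}\langle f,Z_j\rangle+\langle\mathcal KZ_j,Z_j\rangle-(MY_j|Y_j)-2\operatorname{Re}(e_j|MY_j)\big\}\,dt+\mathcal E_j,$$
where $0\le\mathcal E_j\le C\sum_I\|e_j(s'-)\|^2$. The integral converges to the right side of (3.3).

It remains to show that $\mathcal E_j\to0$. For $g\in L^2(0,T';V')$, let $\mathcal T_jg\in H^{2^j}$ list the final values of the solutions of $e'=Ae+g$ on the intervals $I$, each starting from zero. By (2.1) the operators $\mathcal T_j$ are uniformly bounded. If $g\in L^2(H)$, then $\|\mathcal T_jg\|^2\le2^{-j}T'\|g\|^2_{L^2(H)}$. By density, $\|\mathcal T_jg\|\to0$ for every $g$. Since $f+\mathcal KZ_j$ converges in $L^2(V')$, we conclude that $\mathcal E_j\to0$. ∎

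*Proof of Theorem 3.2.* Propositions 2.3 and 3.3 give the continuity and (a). Taking $y\equiv v$ in (3.3) and polarizing gives (b).

Let $Q$ be any variational solution. By the closed graph theorem, $y\mapsto Qy$ is bounded from $W(0,T')$ to $L^p(0,T';V)$. Property (b) gives (3.3) for finite sums $y=\sum\phi_i(t)v_i$ with $\phi_i\in C^1$ and $v_i\in V$. These sums are dense, so (3.3) holds on $W(0,T')$, and by extension on $W(s,T')$. For a solution of (0.2) it becomes

$$(Q(s)v|v)+\int_s^{T'}\|N^{1/2}u+N^{-1/2}B^*Qy\|^2dt=\int_s^{T'}\{(My|y)+(Nu|u)\}\,dt+(Qy|y)(T').\tag{3.4}$$

Letting $T'\to T$ and minimizing over $u$ gives $Q(s)\le P(s)$.

For the converse, let $I\subset[s,T']$ be an interval. Let $y$ be the state generated from zero by a control $u$ supported in $I$. Then
$$\|N^{-1}B^*Qy\|_{L^2(I;\mathcal U)}\le C|I|^{1/2-1/p}\|u\|_{L^2(I;\mathcal U)} .$$
So the equation $u=-N^{-1}B^*Qy$, coupled with (0.2), is uniquely solvable by contraction on short intervals. After finitely many steps it is uniquely solved on $[s,T']$, for every $T'<T$.

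For this control the integral on the left of (3.4) vanishes. Since $Q\ge0$, it follows that $u\in L^2(s,T;\mathcal U)$. Letting $T'\to T$ gives
$$(Q(s)v|v)=J_s(u)\ge(P(s)v|v).$$
Thus $Q=P$, and the unique closed loop control is optimal. ∎

**Remark 3.5.** Under Hypothesis 1.3, uniqueness holds even if (a) is assumed only with $p=2$. Indeed, the inequality $\|\gamma w\|^2\le C\|w\|\|w\|_V$ then bounds $B^*Qy$ in $L^4(0,T';\mathcal U)$, which suffices for the contraction argument.

## 4. Boundary Estimates for the Evolution Operator

From now on we assume Hypotheses 1.2 and 1.3. We extend $a$ by the identity for $t<0$, and put
$$\theta=1-2/p_0\in\,]0,\tfrac12],\qquad\rho(x)=\operatorname{dist}(x,\partial\Omega),\qquad\Omega_h=\{x\in\Omega:\rho(x)<h\}.$$
Constants may depend on $n,m,\Omega,T,\nu,\Lambda$ and the bounds for the weights. They do not depend otherwise on $a$.

Solutions need not lie in $V$ at every time, so we work with averages in place of traces. For $\xi\in\partial\Omega$ and $0<h\le h_0$, with $h_0$ small, define
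$$\gamma_hv(\xi)=c_h(\xi)\int_\Omega(h-|x-\xi|)_+\,v(x)\,dx,$$
where $c_h(\xi)\asymp h^{-n-1}$ is chosen so that $\gamma_h1=1$. The kernel is Lipschitz in $x$, so $\gamma_h$ also acts on $V'$. We have

$$\|\gamma_hv\|\le Ch^{-1/2}\|v\|,\qquad\|\gamma_hA(t)^*v\|\le Ch^{-3/2}\|v\|_{H^1(\Omega_h)},\tag{4.1}$$

$$\|\gamma_hv-\gamma v\|\le Ch^{1/2}\|\nabla v\|_{L^2(\Omega_{Ch})}.\tag{4.2}$$

Both bounds in (4.1) follow from Schur's test. To get (4.2), cover $\partial\Omega$ by boundary boxes of size comparable to $h$ with bounded overlap. In each box, subtract the mean of $v$ and use the rescaled trace and Poincaré inequalities.

The first lemma concerns a single solution of the adjoint equation.

**Lemma 4.1.** *Let $0<\tau\le T$, $0\le r\le T$ and $z=U(r,\cdot)^*g$. For every interval $I\subset[r-2\tau,r-\tau]$,*
$$\int_I\|z\|_V^2\,dt\le C(|I|/\tau)^\theta\|g\|^2 .$$

*Proof.* Let $V_\tau$ be $V$ with the norm $(\|v\|_V^2+\tau^{-1}\|v\|^2)^{1/2}$. On $V_\tau$, the family $A^*-\tau^{-1}$ satisfies Hypothesis 1.1 with the same $\nu$ and $\Lambda$. With $\chi(t)=\min\{1,(r-t)/\tau\}$ we have
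$$-(\chi z)'=(A^*-\tau^{-1})\chi z+(\chi/\tau-\chi')z .$$
The last term has norm at most $2\tau^{-1/2}\|g\|$ in $V_\tau'$. Lemma 2.1 gives
$$\|z\|_{L^{p_0}(r-2\tau,r-\tau;V)}\le C\tau^{1/p_0-1/2}\|g\|.$$
Now apply Hölder's inequality. ∎

The second lemma controls all solutions at once, in a boundary layer of width $\sqrt\tau$. Its proof applies Nash's differential inequality [N], with an exponential weight as in [D], to a sum over an orthonormal system.

**Lemma 4.2.** *Let $\tau,r$ be as above and $\psi=e^{-\rho/\sqrt\tau}$. Let $(g_k)$ be an orthonormal basis of $H$ and $z_k=U(r,\cdot)^*g_k$. Then*
$$\sum_k\int_{r-2\tau}^{r-\tau}\int_\Omega\psi^2\big(|\nabla z_k|^2+|z_k|^2\big)\,dx\,dt\le C\tau^{(1-n)/2}.$$

*Proof.* It suffices to bound finite sums uniformly. Use $s=r-t\in[0,2\tau]$ as variable, and set
$$\Phi(s)=\sum_k\|\psi z_k\|^2,\qquad\Psi(s)=\sum_k\big(\|\psi\nabla z_k\|^2+\tau^{-1}\|\psi z_k\|^2\big).$$
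Test the equation with $\psi^2z_k$ and use $|\nabla\psi|\le\psi/\sqrt\tau$. This gives
$$\Phi'+\nu\Psi\le C\Phi/\tau.\tag{4.3}$$

For $0<\lambda\le\sqrt{2T}$, let $S_\lambda v(x)$ be the mean of $v$ over $\Omega\cap B(x,\lambda)$. Extending $v$ to $H^1(\mathbb R^n)$ shows that $\|v-S_\lambda v\|\le C\lambda\|v\|_V$. The kernel of $S_\lambda$ is at most $C\lambda^{-n}$ and vanishes for $|x-y|\ge\lambda$. Hence the Hilbert–Schmidt norm of the operator $v\mapsto S_\lambda(\psi v)$ satisfies
$$\|S_\lambda\psi\|_{HS}^2\le C\lambda^{-n}\int_\Omega\psi^2\le C\lambda^{-n}\sqrt\tau .$$
Since $U(r,t)^*$ is a contraction, the same quantity bounds $\sum_k\|S_\lambda(\psi z_k)\|^2$. Therefore
$$\Phi\le C\lambda^{-n}\sqrt\tau+C\lambda^2\Psi .$$

Choose $\lambda^2=\varepsilon s$, insert the resulting lower bound for $\Psi$ in (4.3), and use $1/\tau\le2/s$. For a small fixed $\varepsilon$ we get
$$\Phi'+\frac ns\Phi\le C\sqrt\tau\,s^{-1-n/2}.$$
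Multiplying by $s^n$ and integrating from $0$ gives $\Phi(s)\le C\sqrt\tau\,s^{-n/2}$. Integrating (4.3) over $[\tau,2\tau]$ completes the proof. ∎

Define
$$\omega_h(r,t)=\sup_{h/2\le h'\le h}\|(\gamma_{h'}-\gamma_h)U(r,t)^*\|.$$
This function is lower semicontinuous, and $\omega_h\le Ch^{-1/2}$ by (4.1).

**Proposition 4.3.** *Let $\mu$ be a Borel measure with $\mu(I)\le|I|^\beta$ for all intervals $I$, where $0<\beta\le1$. If $q\ge2$ and $h^2\le\tau\le T$, then*
$$\int_{[r-2\tau,r-\tau]}\omega_h(r,t)^q\,d\mu(t)\le C\,h^{2\beta-q/2}\,(h^2/\tau)^{\theta(q-2)/2}\,\tau^{(1-n)/2}.$$

*Proof.* Divide $[r-2\tau,r-\tau]$ into intervals $I$ of length between $h^2$ and $2h^2$. Let $z=U(r,\cdot)^*g$, $t\in I$ and $h/2\le h'\le h$. By the equation, (4.1) and (4.2),
$$\Big\|\gamma_{h'}z(t)-\frac1{|I|}\int_I\gamma z\Big\|\le\int_I\|\gamma_{h'}A^*z\|+\frac1{|I|}\int_I\|(\gamma_{h'}-\gamma)z\|\le Ch^{-1/2}\Big(\int_I\|z\|^2_{H^1(\Omega_{Ch})}\Big)^{1/2}.$$
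The mean of $\gamma z$ does not depend on $h'$, so the same bound holds for $(\gamma_{h'}-\gamma_h)z(t)$.

Let $F_I$ be the sum in Lemma 4.2 with the time integral restricted to $I$. On $\Omega_{Ch}$ we have $\psi\ge e^{-C}$, and an operator norm is at most the Hilbert–Schmidt norm. Together with Lemma 4.1, this gives
$$\sup_{t\in I}\omega_h(r,t)^2\le Ch^{-1}\min\{F_I,\ (h^2/\tau)^\theta\}.$$
Use the first bound for two of the $q$ factors and the second for the others. Then multiply by $\mu(I)\le Ch^{2\beta}$, sum over $I$, and apply Lemma 4.2. ∎

## 5. The Gain Operator

**Definition 5.1.** A time $t\in[0,T[$ is *regular* if, for every $v\in H$, the averages $\gamma_hP(t)v$ converge in $\mathcal U$ as $h\to0$. The limit is then denoted by $\gamma P(t)v$. The other times are *singular*, and they form the set $\mathcal S$.

At a regular time, $\gamma P(t)\in\mathcal L(H,\mathcal U)$ by the uniform boundedness principle. By (4.2), the limit is the usual trace whenever $P(t)v\in V$. At a singular time we put $\|\gamma P(t)\|=\infty$.

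**Theorem 5.2.** *Assume Hypotheses 1.2 and 1.3.*

*(i) We have*
$$\dim_H\mathcal S\le\frac12+\frac{(n-3)_+}8\cdot\frac{1-2\theta}{1-\theta/2},$$
*where $\theta\in\,]0,\frac12]$ depends only on $\nu$ and $\Lambda$. In particular, $\dim_H\mathcal S\le\frac12$ if $n\le3$, and $\dim_H\mathcal S<\frac{n+1}8$ if $n\ge4$.*

*(ii) If $n\le7$, almost every time is regular. Moreover, for every $T'<T$,*
$$\int_0^{T'}\|\gamma P(t)\|^q_{\mathcal L(H,\mathcal U)}\,dt<\infty,\qquad q=2+\frac4{2-\theta}>4.$$

Thus for $n\le7$ the feedback law of Theorem 3.2 is given at almost every time by a bounded operator. The quadratic term of (0.4) is then a bounded operator on $H$, with locally square integrable norm.

*Proof.* Put
$$\delta_h(t)=\sup_{h/2\le h'\le h}\|(\gamma_{h'}-\gamma_h)P(t)\|,\qquad\Delta(t)=\sum_{j:\,2^{-j}\le h_0}\delta_{2^{-j}}(t).$$
By Proposition 2.3, $\Delta$ is lower semicontinuous. If $\Delta(t)<\infty$, then $\gamma_hP(t)$ converges in operator norm, and $\|\gamma P(t)\|\le C+\Delta(t)$. So $\mathcal S$ is contained in the Borel set $\{\Delta=\infty\}$.

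Fix an integer $d\ge\max\{n,3\}$, and set
$$q=2+\frac{d-3}{2-\theta},\qquad\beta_d=\frac12+\frac{d-3}8\cdot\frac{1-2\theta}{1-\theta/2}.$$
Let $\beta_d<\beta\le1$, and let $\mu$ be a measure on $[0,T']$ with $\mu(I)\le|I|^\beta$ for all intervals. We claim that
$$\Delta\in L^q(\mu).\tag{5.1}$$

The exponents have been chosen so that
$$\frac q2-\theta(q-2)=2\beta_d,\qquad\frac{1-d}2-\frac{\theta(q-2)}2=1-q .$$
Since $\tau^{(1-n)/2}\le C\tau^{(1-d)/2}$, Proposition 4.3 becomes
$$\int_{[r-2\tau,r-\tau]}\omega_h(r,t)^q\,d\mu(t)\le Ch^{\kappa}\tau^{1-q},\qquad\kappa=2(\beta-\beta_d)>0.\tag{5.2}$$
By (2.4) and the boundedness of $\varphi$,
$$\delta_h(t)\le C\int_t^T\omega_h(r,t)\,dr+C\omega_h(T,t).$$

The part of the integral where $r-t\le h^2$ is at most $Ch^{3/2}$. The rest splits into $O(\log(1/h))$ pieces $\tau\le r-t\le2\tau$, with $\tau=2^ih^2\le T$. For each piece, Hölder's inequality, Tonelli's theorem and (5.2) give
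$$\int\Big(\int_{t+\tau\le r\le\min\{t+2\tau,T\}}\omega_h(r,t)\,dr\Big)^qd\mu(t)\le\tau^{q-1}\int_0^T\int_{[r-2\tau,r-\tau]}\omega_h^q\,d\mu\,dr\le Ch^\kappa .$$
For the final term, apply (5.2) with $r=T$ and the finitely many values $\tau=2^i(T-T')\le T$. This is allowed once $h^2\le T-T'$, and gives $\int\omega_h(T,t)^q\,d\mu\le C_{T'}h^\kappa$.

Hence, for small $h$,
$$\|\delta_h\|_{L^q(\mu)}\le C_{T'}\big(h^{3/2}+h^{\kappa/q}\log(1/h)\big).$$
Each $\delta_h$ is bounded, so summing over $h=2^{-j}$ proves (5.1).

For (i), take $d=\max\{n,3\}$. Suppose that $\{\Delta=\infty\}\cap[0,T']$ has dimension greater than some $\beta>\beta_d$. By Frostman's lemma [Ma, Theorem 8.8], this Borel set carries a nonzero measure with $\mu(I)\le|I|^\beta$. This contradicts (5.1).

For (ii), take $d=7$. Since $\beta_7<1$, we may choose $\beta=1$ and let $\mu$ be Lebesgue measure. ∎

## 6. Examples

In this section $n\ge2$, $m=1$, $M$ and $N$ are identity operators, and $P_T\in\Sigma^+(H)$ is arbitrary. The domain $\Omega$ is any bounded Lipschitz domain with a flat piece of boundary: for some ball $B_0$ centred at $0$,
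$$\Omega\cap B_0=B_0\cap\{x_n>0\}.$$
The coefficient $a$ will be a complex scalar, so that (0.3) is a real system of two equations.

**Theorem 6.1.** *In this setting there are coefficients $a$, satisfying Hypothesis 1.3 for some $\nu,\Lambda$, with the following properties.*

*(i) If $n\ge8$, one can have $\mathcal S=[0,T[$. For the same coefficient, there is no set $E\subset[0,T]$ of positive measure with operators $G(t)\in\mathcal L(H,\mathcal U)$, $t\in E$, such that the optimal pair for every $(s,v)$ satisfies $\hat u(t)=G(t)\hat y(t)$ for almost every $t\in E\cap[s,T]$.*

*(ii) If $2\le n\le7$ and $\beta<\frac{n+1}8$, one can have $\dim_H\mathcal S\ge\beta$.*

*(iii) For each $q>4$, one can have $\|\gamma P(\cdot)\|\notin L^q(0,T/2)$.*

Fix $0<\varepsilon<\frac16$, put $\alpha=\frac n2-\varepsilon$, and let $b,w,r_0$ be given by Proposition A.1. A *cell* is a set
$$]t_0,t_0+R^2[\ \times\ (\Omega\cap B(x_0,R)),$$
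where $t_0\in\mathbb R$, $R\le1$, $x_0\in\{x_n=0\}$ and $B(x_0,R)\subset B_0$. Given countably many disjoint cells, define
$$a(t,x)=\overline{b\big(|x-x_0|/\sqrt{t-t_0}\,\big)}\ \text{ in each cell},\qquad a=1\ \text{ elsewhere}.\tag{6.1}$$
Then Hypothesis 1.3 holds with constants depending only on $n$ and $\varepsilon$.

The next proposition shows that each cell forces a large gain, whatever the other cells are.

**Proposition 6.2.** *There are $c,R_0>0$, independent of the family of cells, with the following property. Consider a cell with $R\le R_0$ and $t_0+R^2\le T$, and a time $t\ge0$ with $0<t-t_0\le R^4$. Put $\ell=r_0\sqrt{t-t_0}$ and $\mathcal D=\partial\Omega\cap B(x_0,\ell/2)$. Then $\gamma_hP(t)v$ converges in $L^2(\mathcal D)$ for every $v\in H$. The limit defines a bounded operator $\Gamma:H\to L^2(\mathcal D)$, and*
$$\|\gamma P(t)\|\ge\|\Gamma\|\ge cR^2(t-t_0)^{-1/4+3\varepsilon/2}.$$

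*Proof.* Translate so that $x_0=0$, and write $x=(x',x_n)$. Note that $\ell\le R^2$. For $v\in H$, let $\hat y,\hat u,\hat p$ solve (2.2) with initial data $(t,v)$, and put $\Pi=(P(t)v|v)^{1/2}$. By (0.1) and (2.1),
$$\|\hat y\|_{L^2(H)}+\|\hat u\|_{L^2(\mathcal U)}+\sup\|\hat p\|\le C\Pi\le C\|v\|.\tag{6.2}$$

*Step 1: a lower bound for the cost.* Use $s=t'-t_0$ as time variable, where $t'\in[t,T]$. By (A.1), the function $Z=s^{-\alpha/2}w(|x|/\sqrt s)$ satisfies $-Z_s=\operatorname{div}(\bar a\nabla Z)$ in the cell. By (A.2), it satisfies there
$$|Z|\le C(|x|+\sqrt s)^{-\alpha},\qquad|\nabla Z|\le C(|x|+\sqrt s)^{-\alpha-1},$$
and also $|\nabla a|\le C(|x|+\sqrt s)^{-1}$.

Take a smooth $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty[$, and set
$$z=R^{-\varepsilon}\chi\big((|x|^2+s)/R^2\big)Z.$$
This function vanishes outside the cell and at time $T$. Being radial, it satisfies the conormal condition on $\{x_n=0\}$. Hence $-z'=A^*z+f$, where $f$ is the sum of $z$ and of terms containing derivatives of $\chi$. The latter are bounded by $CR^{-2-n/2}$ and supported in the cell. Since $2\alpha<n$, we also have $\|z\|_{L^2(H)}\le CR$. Thus $\|f\|_{L^2(H)}\le C/R$, and (2.1) gives $\|\gamma z\|_{L^2(\mathcal U)}\le C/R$.

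Integration by parts gives
$$(v|z(t))=\int_t^T\{(\hat y|f)-(\hat u|\gamma z)\}\,dt'.$$
By (6.2),
$$|(v|z(t))|\le C\,\Pi/R.\tag{6.3}$$

*Step 2: local regularity of $P(t)v$.* Since $b=1$ on $[0,r_0]$, we have $a=1$ on the part of the cylinder $\mathcal C=\,]t,t+\ell^2[\times B(0,\ell)$ lying in $\{x_n>0\}$. The even reflection of $\hat p$ therefore solves $-p_{t'}-\Delta p=F$ in $\mathcal C$, where $F$ is the reflection of $\hat y-\hat p$. By (6.2), $\|F\|_{L^2(\mathcal C)}\le C\Pi$.

Write $p=p_1+p_2$, where $p_1$ solves the same equation on $\mathbb R^n$, with source $F1_{\mathcal C}$ and zero value at time $t+\ell^2$. The energy estimates bound $p_1$ by $C\Pi$ in $C([t,t+\ell^2];H^1(\mathbb R^n))$. The function $p_2$ solves the homogeneous backward heat equation in $\mathcal C$, and its $L^2$ norm at each time is at most $C\Pi$. Using the interior estimates for $p_2$, we obtain for all $k\ge0$
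$$\|p_1(t)\|_{H^1(\mathbb R^n)}\le C\Pi,\qquad\sup_{B(0,3\ell/4)}|D^kp_2(t)|\le C_k\ell^{-k-n/2}\Pi .\tag{6.4}$$
Thus $P(t)v=\hat p(t)$ is of class $H^1$ near $\overline{\mathcal D}$. Its trace $\Gamma v$ on $\mathcal D$ depends boundedly on $v$, and it is the limit of the averages by (4.2). In particular $\|\gamma P(t)\|\ge\|\Gamma\|$.

*Step 3: choice of the initial state.* Fix an integer $k\ge1/(2\varepsilon)$. Take a smooth, nonnegative, nonzero function $\phi$ supported in $\{|x'|<\frac14\}$. Take also a real $\zeta\in C_c^\infty(]0,\frac14[)$ with integral $1$ and vanishing moments of orders $1,\dots,k-1$. Set
$$\lambda=\ell^{1+2\varepsilon},\qquad g(x')=\ell^{(1-n)/2}\phi(x'/\ell),\qquad v(x)=g(x')\,\lambda^{-1}\zeta(x_n/\lambda).$$
Then $\|g\|_{L^2}\asymp1$, $\|g\|_{L^1}\asymp\ell^{(n-1)/2}$ and $\|v\|\asymp\lambda^{-1/2}$.

On $B(0,\ell)$ the function $z(t)$ is real, with $z(t)\ge cR^{-\varepsilon}\ell^{-\alpha}$ and $|\nabla z(t)|\le CR^{-\varepsilon}\ell^{-\alpha-1}$. Hence
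$$|(v|z(t))|\ge(c-C\ell^{2\varepsilon})R^{-\varepsilon}\ell^{\varepsilon-1/2}.$$
If $R_0$ is small, (6.3) gives
$$\Pi\ge cR\,\ell^{\varepsilon-1/2}.\tag{6.5}$$

We now compare $\Pi^2=(\hat p(t)|v)$ with $\int_{\mathcal D}g\,\Gamma v$. For $p_1$ we use
$$\|p_1(t,\cdot,x_n)-p_1(t,\cdot,0)\|_{L^2}\le x_n^{1/2}\|\nabla p_1(t)\|_{L^2}.$$
For $p_2$ we use Taylor's formula in $x_n$ and the vanishing moments of $\zeta$. By (6.4),
$$\Big|\Pi^2-\int_{\mathcal D}g\,\Gamma v\Big|\le C\lambda^{1/2}\Pi+C(\lambda/\ell)^k\ell^{-1/2}\Pi\le C\ell^{1/2}\Pi .$$
By (6.5), $\ell^{1/2}/\Pi\le C\ell^{1-\varepsilon}/R\le CR^{1-2\varepsilon}$. For small $R_0$ the error is therefore at most $\Pi^2/2$, and $\|\Gamma v\|\ge c\Pi^2$. We conclude that
$$\|\Gamma\|\ge c\,\Pi^2\lambda^{1/2}\ge cR^2\ell^{-1/2+3\varepsilon}.\qquad∎$$

*Proof of Theorem 6.1.* For (iii), take one small cell with $t_0=0$, and choose $\varepsilon$ with $q(\frac14-\frac{3\varepsilon}2)\ge1$.

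For (i) and (ii), fix $D\in\,]8,9[$ and choose $\varepsilon$ so small that
$$D\big(\tfrac14-\tfrac{3\varepsilon}2\big)>2.\tag{6.6}$$
Since $n\ge2$, there are disjoint balls $B_k\subset B_0$, $k\ge1$, centred on $\{x_n=0\}$ and with radii comparable to $2^{-k}$. Put $R_k=2^{-k!}$; only large $k$ will be used. The ball $B_k$ contains $L_k\asymp(2^{-k}/R_k)^{n-1}$ disjoint balls of radius $R_k$ centred on the same hyperplane. Number them $i=0,\dots,L_k-1$, and over the $i$-th ball place the cells with starting times
$$t_0=(j+i/L_k)R_k^2,\qquad j\in\mathbb Z .$$
All these cells are disjoint; define $a$ by (6.1). The starting times of generation $k$ fill the lattice $\sigma_k\mathbb Z$, where
$$\sigma_k=R_k^2/L_k=R_k^{\,n+1+o(1)}.$$

Let $E_k$ be the set of $t\in[0,T[$ such that $0<t-t_0\le R_k^D$ for some $t_0\in\sigma_k\mathbb Z$. If $t$ belongs to infinitely many $E_k$, Proposition 6.2 and (6.6) provide operators $\Gamma_k$ with
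$$\|\gamma P(t)\|\ge\|\Gamma_k\|\ge cR_k^{\,2-D(1/4-3\varepsilon/2)}\to\infty\tag{6.7}$$
along those $k$. Every such $t$ is singular.

*Proof of (i).* If $n\ge8$, then $\sigma_k<R_k^D$ for large $k$. Hence $E_k=[0,T[$ for large $k$, and $\mathcal S=[0,T[$.

Suppose that a set $E$ and operators $G(t)$ as in the statement exist. Let $H_0$ be a countable dense subset of $H$. We can choose $t\in E\cap\,]0,T[$ such that
$$P(t)\varphi(t,s)v\in V,\qquad G(t)\varphi(t,s)v=-\gamma\big(P(t)\varphi(t,s)v\big)$$
for all rational $s\in[0,t[$ and all $v\in H_0$. The vectors $\varphi(t,s)v$ are dense in $H$ by Proposition 2.3. So $G(t)$, followed by restriction to the disc of $\Gamma_k$, coincides with $-\Gamma_k$. Thus $\|G(t)\|\ge\|\Gamma_k\|$ for all large $k$, which contradicts (6.7).

*Proof of (ii).* If $n\le7$, then $R_k^D<\sigma_k$ for large $k$. Start from a compact interval in $]0,T[$. At stage $k$, keep those intervals $[t_0+R_k^D/2,\,t_0+R_k^D]$, $t_0\in\sigma_k\mathbb Z$, that lie in an interval kept at the previous stage. The resulting Cantor set is contained in $\mathcal S$.

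Each interval of stage $k-1$ contains at least $m_k\asymp R_{k-1}^D/\sigma_k$ intervals of stage $k$, separated by gaps of length at least $\sigma_k/2$. By [F, Example 4.6], a set so constructed has dimension at least
$$\liminf_k\frac{\log\prod_{i<k}m_i}{-\log(m_k\sigma_k/2)}\ \ge\ \lim_k\frac{\log m_{k-1}}{D\log(1/R_{k-1})}=\frac{n+1}D .$$
It remains to take $D$ close to $8$. ∎

## Appendix A. A Self-Similar Profile

Mooney [Mo] constructed self-similar solutions, as singular as the energy estimate allows, in dimensions $n\ge2$. Auscher, Egert and Kosmala [AEK] did so for $n=1$. We need a radial profile that does not vanish at the origin and has constant coefficient near it. The proof below carries the method of [AEK] over to $n$ dimensions. The projective variable, and the idea of rotating it through the complex plane, are theirs.

**Proposition A.1.** *Let $0<\alpha<n/2$. There are $r_0\in\,]0,\frac12]$ and smooth functions $b,w:[0,\infty[\to\mathbb C$ such that*
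$$r^{1-n}(r^{n-1}bw')'=\tfrac12(\alpha w+rw'),\tag{A.1}$$
$$\operatorname{Re}b\ge c>0,\qquad|b|+(1+r)|b'|\le C,\qquad|w|+(1+r)|w'|\le C(1+r)^{-\alpha}.\tag{A.2}$$
*On $[0,r_0]$ we have $b=1$, and $w$ is a real power series in $r^2$ with $w\ge1$.*

*Proof.* Write $bw'=\frac r2\eta w$. Then (A.1) becomes
$$r\eta'=\alpha-n\eta+\frac{r^2}{2b}\eta(1-\eta).$$
In terms of $\sigma=\eta/(1-\eta)$, the two relations read
$$\frac{r^2}{2b}=r\frac{\sigma'}\sigma+n-2\alpha-\frac\alpha\sigma+(n-\alpha)\sigma,\qquad\frac{w'}w=\frac r{2b}\,\frac\sigma{1+\sigma}.\tag{A.3}$$
Conversely, a smooth $\sigma$ avoiding $0$ and $-1$ defines a solution through (A.3), provided the first right-hand side does not vanish.

Set $\sigma=\sigma_0e^{g+i\vartheta}$, with $g,\vartheta$ real and $\sigma_0=\alpha/(n-\alpha)<1$. Then
$$\operatorname{Re}\frac{r^2}{2b}=rg'+k(0)-k(g)\cos\vartheta,\qquad k(g)=(n-\alpha)e^{-g}-\alpha e^g.\tag{A.4}$$
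The function $k$ is decreasing, and $k(0)=n-2\alpha>0$. As long as $k(g)>0$, we have $|\sigma|^2<\sigma_0<1$.

Near the origin take $b=1$ and $w=\sum_jc_jr^{2j}$, where
$$c_0=1,\qquad c_{j+1}=\frac{\alpha+2j}{4(j+1)(2j+n)}\,c_j .$$
This solves (A.1), and it corresponds to $\vartheta=0$ and $g=r^2/(2n+4)+O(r^4)$. Choose $r_0$ so that $g>0$, $g'>0$ and $k(g)>0$ on $]0,2r_0]$. We keep these $g$ and $\vartheta$ on $[0,r_0]$ and continue them smoothly as follows.

On $[r_0,2]$, let $g$ be nondecreasing with $k(g)>0$, and constant on $[1,2]$. Let $\vartheta$ vanish up to $r=1$ and then increase to $\pi$, reached at $r=2$. On this interval (A.4) is at least $k(0)-k(g)>0$.

On $[2,\infty[$ keep $\vartheta=\pi$, so that (A.4) equals $rg'+k(0)+k(g)$. Let $g$ decrease, with $rg'\ge-\min\{k(0),1\}$ until $k(g)>3$. After that let $rg'\ge-2$, with equality for all large $r$. Then (A.4) stays positive, and $k(g)>0$ throughout.

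For large $r$ we have $\sigma=-c_*r^{-2}$ with $c_*>0$, and (A.3) gives
$$\frac1{2b}=\frac\alpha{c_*}+\frac{n-2\alpha-2}{r^2}-\frac{(n-\alpha)c_*}{r^4},\qquad\frac{w'}w=-\frac\alpha r+O(r^{-3}).$$
Thus $1/b$ is bounded, and its real part has a positive lower bound on $[0,\infty[$. The same is then true of $b$. The remaining estimates in (A.2) follow from the last display. ∎
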